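# Optimal convergence rates of conical regularization for state-constrained wave equations without a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study conical regularization, by Henig dilating cones, of least-squares problems with a cone constraint on the state of an autonomous wave equation with distributed control. We assume that the desired control has finite energy and that the cone and the bound are compatible with a diffusion semigroup. We then prove that the regularization error is $O(\varepsilon^{1/3})$, that the optimal control has finite energy, and that a multiplier exists in the dual of the energy space. No Slater point is needed. For rest-to-rest motions, the result covers scalar waves with measurable coefficients on arbitrary bounded domains in every dimension, and periodic hyperbolic systems. For scalar waves it also covers a free final state, provided that the final trace is included in the constraint space. The exponent $1/3$ is optimal in every space dimension $d\ge2$, and for $d\ge3$ the bound cannot be improved by any factor tending to zero.

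**Keywords** Constrained quadratic optimization · Dilating cones · State constraints · Wave equation · Convergence rates

**Mathematics Subject Classification** 90C31 · 49K20 · 49N60 · 35L05

## 1 Introduction

Let $U$, $H$ and $Y$ be separable real Hilbert spaces, let $S:U\to H$ and $G:U\to Y$ be bounded and linear, and let $C\subset Y$ be a nontrivial pointed closed convex cone. For $\kappa>0$, consider

$$\text{minimize } J(u)=\tfrac12\|Su-z_d\|_H^2+\tfrac\kappa2\|u-u_d\|_U^2\quad\text{subject to } Gu\le_C w.\tag{$P$}$$

Conical regularization [1] replaces $C$ by a solid dilating cone $C_\varepsilon$. This gives a problem $(P_\varepsilon)$ that is amenable to KKT theory. Let $u_0$ and $u_\varepsilon$ be the two solutions, and set

$$\beta_\varepsilon=-DJ(u_0)(u_\varepsilon-u_0).$$

One always has $\|u_\varepsilon-u_0\|=O(\sqrt{\beta_\varepsilon})$, and the improved estimate $O(\beta_\varepsilon)$ was analyzed by López and Sama [2] and by Khan and Sama [3]. These estimates give a rate in $\varepsilon$ when $(P)$ has a multiplier in $Y^*$, which typically fails for pointwise state constraints. Khan and Sama [3, Section 5] single out the optimal regularization rate for such PDE-constrained problems as a direction for future work. See also [4] for Henig relaxation of state constraints.

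For the related Moreau–Yosida regularization, rates are given in [5,6]. They rely on continuity of the states, and their exponents deteriorate with the dimension. Improved regularity of multipliers was proved for elliptic equations in [7], and for parabolic equations, without a Slater point, in [8]. These equations obey a maximum principle.

The wave equation has no maximum principle, and in two or more space dimensions its $L^2$ controls produce unbounded states. The state-constrained vibrating string was studied in [9], and [10] obtains optimality conditions for discontinuous states under a Slater condition. We know of no regularization rate for multidimensional waves.

This paper determines that rate for $y''+Ay=u$. Under assumptions (A1)–(A3) below, Theorem 3.2 gives

$$\beta_\varepsilon=O(\varepsilon^{2/3}),\qquad \|u_\varepsilon-u_0\|=O(\varepsilon^{1/3}).\tag{1}$$

Corollary 3.3 gives a necessary and sufficient KKT system. Corollary 3.4 applies these results to scalar waves and periodic systems, and Theorem 3.5 extends (1) to systems on smooth bounded domains of dimension at most three. Proposition 3.7 obtains the same exponent for order-preserving equations. The examples in Section 4 show that (1) is optimal.

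The main step is an estimate in time. For rest-to-rest motions and a constant bound, it holds for every nonnegative self-adjoint $A$ and every cone, with no relation between the two (Theorem 3.1). Testing a fourth-order variational inequality with second derivatives is an idea of Frehse [11]. The use of a resolvent that preserves the constraint goes back to Brezis and Stampacchia [12]; see also [13]. Here $y''$ violates the Cauchy data, and a cutoff in time creates errors of the same order as the main term, because the operator is not elliptic. We use instead the test function $y''-k\cot(kt)\,y'$. It produces a sum of squares up to lower-order terms, uniformly in $A$ (Lemma 2.3).

### Notation and preliminaries

We identify $Y$ with its dual. Fix a strictly positive functional $\beta^*$ on $C$ of norm one, and set $\Theta=\{v\in C:\beta^*(v)=1\}$. The Henig cones are $C_\varepsilon=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_Y)$, see [14]. We take $0<\varepsilon\le1/2$.

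Let $X$ be a separable real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, ordered by a nontrivial pointed closed convex cone $K$. Let $A\ge0$ be self-adjoint in $X$. The spaces $D(A)$ and $V=D(A^{1/2})$ carry their graph norms. Unmarked integrals are over $(0,T)$, and $\|\cdot\|$ is the norm of $L^2(0,T;X)$. Set

$$\mathcal E=H^1(0,T;X)\cap L^2(0,T;V),\qquad \mathfrak q(f,g)=\int (A^{1/2}f,A^{1/2}g)-(f',g').$$

The state $y=Gu$ solves

$$y''+Ay=u,\qquad y(0)=y'(0)=0.$$

We minimize $J(u)=\frac12\|y-z_d\|^2+\frac\kappa2\|u-u_d\|^2$ subject to $y(t)\le_K w(t)$ on $[0,T]$, in one of two settings.

- **(R) Rest to rest.** Here $U=\{u\in L^2(0,T;X):y(T)=y'(T)=0\}$ and $Y=L^2(0,T;X)$. We put $Z=\{0,T\}$ and $k=\pi/T$.
- **(F) Free final state.** Here $U=L^2(0,T;X)$ and $Y=L^2([0,T],dt+\delta_T;X)$. We put $Z=\{0\}$ and $k=\pi/(2T)$.

In both settings, $C$ consists of the $K$-valued elements of $Y$, and $\mathcal E_0=\{\varphi\in\mathcal E:\varphi=0\text{ on }Z\}$. We do not require $u_d\in U$, since projecting $u_d$ onto $U$ changes $J$ only by a constant.

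Our assumptions are the following.

**(A1)** $z_d\in L^2(0,T;X)$, $u_d\in\mathcal E$, and $w\in C^2([0,T];X)$ takes its values in $K$.

**(A2)** There is a self-adjoint $N\ge0$ with $D(N)=D(A)$ such that $(I+sN)^{-1}K\subset K$ for $s>0$, and

$$|(Af,Ng)-(Nf,Ag)|\le c_0\|f\|_V\|g\|_{D(A)}\quad\text{for } f,g\in D(A).$$

In setting (F), we require that $N=A$, so that $c_0=0$, and that $K$ be self-dual.

**(A3)** There is $c_1\ge0$ such that, for all $t$ and all small $s>0$,

$$\pm w'\le_K c_1w,\qquad w''\le_K c_1w,\qquad (I+sN)^{-1}w\le_K(1+c_1s)w.$$

The cone may have empty interior, and $w=0$ is allowed. By interpolation, (A2) implies $D(N^{1/2})=V$ with equivalent norms. The symbol $\lesssim$ and the letter $c$ stand for constants independent of the regularization parameters.

The following estimates come from Duhamel's formula and the spectral theorem; see also [15]. The map $G:U\to\mathcal E_0$ is bounded. If $u\in\mathcal E$, then $y\in C([0,T];D(A))\cap C^1([0,T];V)\cap C^2([0,T];X)$, and

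$$\|Ay\|+\|y'\|_{\mathcal E}\lesssim\|u\|_{L^2(V)},\qquad \max_t\big(|y''|+|Ay|\big)\lesssim\|u\|+\|u'\|.\tag{2}$$

The second estimate and the continuity of $Ay$ need only $u\in H^1(0,T;X)$.

Finally, define

$$\theta(t)=k\cot(kt),\qquad \alpha=-\theta'=\theta^2+k^2.$$

For $u\in U$, we have $\sqrt\alpha\,y\in\mathcal E_0$ and

$$\|\sqrt\alpha\,y'\|+\|\sqrt\alpha\,y\|_{\mathcal E}\lesssim\|u\|.\tag{3}$$

To see this, let $\tau=\operatorname{dist}(t,Z)$, and let $m(t)$ be the mean of $|u|$ between $t$ and the nearest point of $Z$. Then $|y'|,|A^{1/2}y|\le\tau m$ and $|y|\le\tau^2m$. Moreover, $\sqrt\alpha\lesssim\tau^{-1}$ and $|(\sqrt\alpha)'|\lesssim\tau^{-2}$. Hardy's inequality $\|m\|_{L^2}\le2\|u\|$ now gives (3). The constants in (2) and (3) depend only on $T$.

## 2 Some basic results

Let $P$ denote the projection onto the dual cone, in $Y$ or in $X$. Thus $\|Pz\|_Y=\operatorname{dist}(z,-C)$. For $\gamma\ge1$, let $u^\gamma$ minimize

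$$J_\gamma(u)=J(u)+\tfrac\gamma2\|P(Gu-w)\|_Y^2$$

over $U$, and set $\zeta^\gamma=P(Gu^\gamma-w)$ and $\mu^\gamma=\gamma\zeta^\gamma$. The first lemma applies to any feasible problem $(P)$.

**Lemma 2.1** *We have $u^\gamma\to u_0$. If $\|\mu^\gamma\|_Y\le M\gamma^{1/4}$ for all $\gamma\ge1$, then*

$$\|u^\gamma-u_0\|\lesssim\gamma^{-1/4},\qquad \kappa\|u_\varepsilon-u_0\|^2\le\beta_\varepsilon\le2\big(J(u_0)-J(u_\varepsilon)\big)\lesssim\varepsilon^{2/3}.$$

*Proof* Put $j(\gamma)=J_\gamma(u^\gamma)\le J(u_0)$. The controls $u^\gamma$ are bounded and their weak cluster points are feasible, so $j(\gamma)\to J(u_0)$. Strong convexity gives $\frac\kappa2\|u^\gamma-u_0\|^2\le J(u_0)-j(\gamma)$.

Next, $j(2\gamma)-j(\gamma)\le\|\mu^\gamma\|_Y^2/(2\gamma)$. Summing over $\gamma,2\gamma,4\gamma,\dots$ yields

$$J(u_0)\le J(u)+\tfrac\gamma2\operatorname{dist}(w-Gu,C)^2+2M^2\gamma^{-1/2}\quad\text{for all }u\in U.\tag{4}$$

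With $u=u^\gamma$, this proves the first estimate.

If $v\in\lambda(\Theta+\varepsilon B_Y)$, then $\|v\|_Y\ge\beta^*(v)\ge\lambda/2$ and $\operatorname{dist}(v,C)\le\lambda\varepsilon$. Hence $\operatorname{dist}(v,C)\le2\varepsilon\|v\|_Y$ on $C_\varepsilon$. The controls $u_\varepsilon$ are bounded because $J(u_\varepsilon)\le J(u_0)$. Taking $u=u_\varepsilon$ and $\gamma=\varepsilon^{-4/3}$ in (4), we obtain $J(u_0)-J(u_\varepsilon)\lesssim\varepsilon^{2/3}$.

Finally, let $b=\frac12\|S(u_\varepsilon-u_0)\|_H^2+\frac\kappa2\|u_\varepsilon-u_0\|^2$. Optimality of $u_\varepsilon$ gives $b\le J(u_0)-J(u_\varepsilon)$, and Taylor's formula gives $\beta_\varepsilon=J(u_0)-J(u_\varepsilon)+b$. □

The next lemma is a variant of the standard invariance criterion for forms [13].

**Lemma 2.2** *Assume (A1)–(A3). If $g\in D(A)$ and $\zeta=P(g-w(t))$, then $\zeta\in V$ and*

$$|N^{1/2}\zeta|^2\le(\zeta,Ng)+c_1(\zeta,w(t)).\tag{5}$$

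*Moreover, $|N^{1/2}Pg|\le|N^{1/2}g|$ for $g\in V$.*

*Proof* Let $R_s=(I+sN)^{-1}$ and $N_s=(I-R_s)/s$. Moreau's decomposition gives $g-w=\zeta-h$ with $h\in K$ and $(\zeta,h)=0$. Therefore $(\zeta,N_sh)=-(\zeta,R_sh)/s\le0$. By (A3), $(\zeta,N_sw)\ge-c_1(\zeta,w)$. Thus

$$(\zeta,N_s\zeta)\le(\zeta,N_sg)+c_1(\zeta,w),$$

and (5) follows as $s\downarrow0$. For the last assertion, repeat the argument with $w=0$ and apply the Cauchy–Schwarz inequality for $N_s$ before passing to the limit. □

We now prove the coercivity estimate on which the paper rests.

**Lemma 2.3** *Let $u\in U\cap\mathcal E$, $y=Gu$ and $\xi=\theta y'$. Then $\xi\in\mathcal E$ and $u-\xi\in\mathcal E_0$. With $\mathcal Q(u)=\|u'\|^2+\mathfrak q(u,\xi)$, we have*

$$\|u'\|^2+\|\xi\|_{\mathcal E}^2\le c_2\mathcal Q(u)+c_3\|u\|^2,\tag{6}$$

*where $c_2,c_3>0$ depend only on $T$.*

*Proof* Suppose first that $A$ is bounded. Then $x=y'$ belongs to $H^2(0,T;X)$ and vanishes on $Z$. Near $t=0$, the function $\theta-1/t$ is smooth and $O(t)$, and

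$$t\,(x/t)'=x'-x/t=\frac1t\int_0^ts\,x''(s)\,ds.$$

It follows that $|x'-\theta x|=o(\sqrt t)$ and, by Hardy's inequality, that $\xi$ is of class $H^1$ near $0$. Also $\xi(0)=x'(0)=u(0)$. In setting (R), the same argument applies at $T$. Hence $u-\xi\in\mathcal E_0$.

Using $\xi'=\theta x'-\alpha x$ and $\alpha'=-2\theta\alpha$, one checks by differentiation that

$$(x'',\xi')=\tfrac32|\xi'|^2+\tfrac32k^2|x'|^2-k^2\alpha|x|^2+B',\tag{7}$$

where

$$B=\tfrac\theta2|x'-\theta x|^2-k^2(x,x')+\tfrac{k^2\theta}2|x|^2.$$

The function $B$ tends to zero at $Z$. In setting (F), we have $\theta(T)=0$. Thus $\int B'=-k^2(y'(T),y''(T))$ in both settings.

Two further integrations by parts, whose boundary terms vanish, give

$$\int(Au,\xi)=\frac12\int\alpha\big(|A^{1/2}y'|^2+|Ay|^2\big),\qquad \int(Ay',\xi')=-\frac12\int\alpha|A^{1/2}y'|^2.\tag{8}$$

Since $u'=x''+Ay'$, it follows that

$$\int(Au,\xi)+\int(u',\xi')=\frac12\int\alpha|Ay|^2+\int(x'',\xi').$$

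Inserting this and (7) into the definition of $\mathcal Q$, we find

$$\begin{aligned}\mathcal Q(u)={}&\|u'-\xi'\|^2+\tfrac12\|\xi'\|^2+\tfrac12\|\sqrt\alpha\,Ay\|^2+\tfrac32k^2\|y''\|^2\\&-k^2\|\sqrt\alpha\,y'\|^2-k^2(y'(T),y''(T)).\end{aligned}\tag{9}$$

The first two terms sum to at least $\frac15(\|u'\|^2+\|\xi'\|^2)$. By (2) and (3), the second line is bounded in absolute value by $c\|u\|(\|u\|+\|u'\|)$. Furthermore, $\|\xi\|\lesssim\|u\|$ by (3), and (8) gives

$$\tfrac12\|A^{1/2}\xi\|^2\le\int(Au,\xi)=\mathcal Q(u)-\|u'\|^2+\int(u',\xi')\le\mathcal Q(u)+\tfrac14\|\xi'\|^2.$$

This proves (6) for bounded $A$.

Since $\mathcal Q(u)\le\|u'\|^2+\|u\|_{\mathcal E}\|\xi\|_{\mathcal E}$, estimate (6) implies $\|\xi\|_{\mathcal E}\lesssim\|u\|_{\mathcal E}$. For general $A$, let $E_n$ be its spectral projection on $[0,n]$. Apply the bounded case to $E_nu$ and to the differences $E_nu-E_mu$. Since $E_nu\to u$ in $\mathcal E$, we get $E_n\xi\to\xi$ in $\mathcal E$, and all the assertions pass to the limit. □

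When working with the penalized wave problem, we omit the index $\gamma$ and write

$$u=u^\gamma,\qquad y=Gu,\qquad \rho=z_d-y,\qquad p=\kappa(u_d-u).$$

Under (A1) the zero control is feasible. Also $(\mu,y-w)=\gamma|\zeta|^2$ and $\langle\mu,y\rangle_Y=-DJ(u)(u)$. Consequently,

$$0\le(\mu,w)\le(\mu,y)\ \text{ on }[0,T],\qquad \|u\|+\|\rho\|+\gamma\|\zeta\|_Y^2+\langle\mu,w\rangle_Y\lesssim1.\tag{10}$$

**Lemma 2.4** *Assume (A1). Then $u,p\in\mathcal E$, we have $p(T)=0$ in setting (F), and*

$$\langle\mu,\varphi\rangle_Y=\int(\rho,\varphi)+\mathfrak q(p,\varphi)\quad\text{for }\varphi\in\mathcal E_0.\tag{11}$$

*If $N:D(A)\to X$ is bounded and symmetric, and $p_n=E_np$, then*

$$\langle\mu,Ny\rangle_Y=\int(\rho,Ny)+\lim_{n\to\infty}\int\big[(Np_n,u)+(Ap_n,Ny)-(Np_n,Ay)\big].\tag{12}$$

*Proof* In setting (F), stationarity says that $p$ is the finite-energy solution of

$$p''+Ap=\mu-\rho,\qquad p(T)=0,\qquad p'(T)=-\mu(T).$$

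This gives $p\in\mathcal E$ and (11).

In setting (R), let $\tilde p\in\mathcal E$ solve the same equation with zero final data. Let $\Pi$ be the orthogonal projection of $L^2(0,T;X)$ onto $U^\perp$. Stationarity says that $\phi=p-\tilde p$ lies in $U^\perp$. Since $u\in U$, we have $\phi=\Pi(\kappa u_d-\tilde p)$.

The spectral projections of $A$ preserve $U$, so they commute with $\Pi$. Hence $\phi\in L^2(0,T;V)$. Moreover, $\phi''+A\phi=0$, because $\varphi''+A\varphi\in U$ for every $\varphi\in C_c^\infty(0,T;D(A))$. Thus $\phi''\in L^2(0,T;V^*)$, and the intermediate derivative theorem [15] gives $\phi'\in L^2(0,T;X)$. Therefore $p\in\mathcal E$ and $p''+Ap=\mu-\rho$, which is (11).

For (12), pair the equation $p_n''+Ap_n=E_n(\mu-\rho)$ with $Ny$, move $N$ onto $p_n''$, and integrate by parts twice in time. The only boundary term that survives is the contribution of $\delta_T$ in setting (F). Now substitute $y''=u-Ay$ and let $n\to\infty$. □

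## 3 Regularity and convergence rates for the regularized trajectory

We begin with the estimate in time, which uses neither (A2) nor (A3).

**Theorem 3.1** *Assume (A1), and put $D^2=\|u'\|^2+\|\theta y'\|_{\mathcal E}^2$. There is $c_4>0$ such that, for all $\gamma\ge1$,*

$$c_4D^2+\gamma\|\zeta'\|^2\le c+\int(\mu,w''-\theta w')+\big(\mu,\,y''+y'-w'\big)(T).\tag{13}$$

*In setting (R), the last term vanishes. If in addition $w$ is constant in time, then $u_0\in H^1(0,T;X)$ and $Gu_0\in C([0,T];D(A))$, for every $A$ and every $K$.*

*Proof* By Lemmas 2.3 and 2.4, we may use $\varphi=u-\xi$ in (11). Formula (12) with $N=A$ reads

$$\langle\mu,Ay\rangle_Y=\int(\rho,Ay)+\int(A^{1/2}p,A^{1/2}u).$$

Subtracting, and using $p=\kappa(u_d-u)$, we obtain

$$\langle\mu,y''-\xi\rangle_Y=\kappa\mathcal Q(u)+\int(\rho,y''-\xi)-\kappa\int(u_d',u')-\kappa\,\mathfrak q(u_d,\xi).$$

By (2) and (10), the last three terms are bounded by $c(1+D)$. By (6), the right-hand side is therefore at least $c_4D^2-c$.

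To bound the left-hand side, put $z=y-w$. The function $\zeta=Pz$ is Lipschitz in time and vanishes on $Z$. Since $P$ is firmly nonexpansive, $(\zeta',z')\ge|\zeta'|^2$. Since $P$ is the gradient of $\frac12|P\cdot|^2$, we have $(\zeta,z')=\frac12(|\zeta|^2)'$. Hence

$$\int(\mu,z'')\le(\mu,z')(T)-\gamma\|\zeta'\|^2,\qquad -\int\theta\,(\mu,z')=-\frac\gamma2\int\alpha|\zeta|^2\le0.$$

In setting (F), the point mass contributes $(\mu,y'')(T)$, because $\xi(T)=0$. In setting (R), $\mu(T)=0$. This proves (13).

For the last assertion, (13) bounds $u^\gamma$ in $H^1(0,T;X)$, and $u^\gamma\to u_0$ by Lemma 2.1. □

The following is the main result.

**Theorem 3.2** *Assume (A1)–(A3), in either setting (R) or (F). Then $u_0\in\mathcal E$ and, for every choice of $\beta^*$,*

$$\beta_\varepsilon\le c\,\varepsilon^{2/3},\qquad\|u_\varepsilon-u_0\|\le c\,\varepsilon^{1/3},\qquad\|u^\gamma-u_0\|\le c\,\gamma^{-1/4}.\tag{14}$$

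*If $N=A$, the constant depends only on $T$, $\kappa$, $c_1$, and bounds for $\|z_d\|$, $\|u_d\|_{\mathcal E}$ and $\|w\|_Y$.*

*Proof* We first show that

$$\|u\|_{\mathcal E}^2+\gamma\|\zeta\|_{\mathcal E}^2\lesssim1.\tag{15}$$

*Step 1: the estimate in space.* Apply (5) with $g=y(t)$ and integrate with respect to the measure defining $Y$. By (10), (12) and (A2),

$$\gamma\|N^{1/2}\zeta\|^2\le c+\int(\rho,Ny)+\int(N^{1/2}p,N^{1/2}u)+c_0\|p\|_{L^2(V)}\|y\|_{L^2(D(A))}.$$

The first integral is at most $c\|u\|_{L^2(V)}$ by (2). The second is at most $c-\frac\kappa2\|N^{1/2}u\|^2$. The second estimate in (2) gives $\|y\|_{L^2(D(A))}\lesssim1+D$. Young's inequality and (10) yield

$$\|u\|_{L^2(V)}^2+\gamma\|\zeta\|_{L^2(V)}^2\lesssim1+c_0^2(1+D^2).\tag{16}$$

In particular, $\|p\|_{\mathcal E}\lesssim1+D$. By (11),

$$|\langle\mu,\varphi\rangle_Y|\lesssim(1+D)\|\varphi\|_{\mathcal E}\quad\text{for }\varphi\in\mathcal E_0.\tag{17}$$

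*Step 2: the integral in (13).* We have $1+|\theta|\lesssim\sqrt\alpha$. Using (A3), (10), (17) and (3), in this order,

$$\int(\mu,w''-\theta w')\le c\int\sqrt\alpha\,(\mu,w)\le c\,\langle\mu,\sqrt\alpha\,y\rangle_Y\lesssim1+D.$$

*Step 3: the final-time term in (13).* This term occurs only in setting (F). There $u(T)=u_d(T)$, so the term equals

$$(\mu,\psi)(T)-(\mu,Ay)(T)-(\mu,w')(T),\qquad\text{where }\psi=u_d+y'.$$

By (5) with $N=A$, by (A3) and by (10), the last two terms together are at most $2c_1(\mu,w)(T)\lesssim1$.

Since $c_0=0$, estimates (16) and (2) give $\|\psi\|_{\mathcal E}\lesssim1$. Lemma 2.2 and the nonexpansiveness of $P$ then give $\|P\psi\|_{\mathcal E}\lesssim1$. We have $\psi\le_K P\psi$, and $(\mu,P\psi)\ge0$ because $K$ is self-dual. Thus, by (17),

$$(\mu,\psi)(T)\le\big\langle\mu,\tfrac tTP\psi\big\rangle_Y\lesssim1+D.$$

*Step 4: conclusion.* Estimate (13) now reads $c_4D^2+\gamma\|\zeta'\|^2\lesssim1+D$. Hence $D\lesssim1$, and (15) follows from (16). In particular, $u_0\in\mathcal E$.

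Since $\zeta\in\mathcal E_0$, we may take $\varphi=\mu=\gamma\zeta$ in (17):

$$\|\mu\|_Y^2\lesssim\gamma\|\zeta\|_{\mathcal E}\lesssim\gamma^{1/2}.$$

Lemma 2.1 gives (14). When $N=A$, every constant used depends only on the stated quantities. □

**Corollary 3.3** *Assume (A1)–(A3). A feasible control $\bar u$, with state $\bar y$, solves $(P)$ if and only if the following conditions hold:*

(a) *$\bar u\in\mathcal E$, and $\bar u(T)=u_d(T)$ in setting (F).*

(b) *The multiplier $\bar\mu\in\mathcal E_0^*$ defined by $\bar\mu(\varphi)=\int(z_d-\bar y,\varphi)+\kappa\,\mathfrak q(u_d-\bar u,\varphi)$ satisfies*

$$\bar\mu(\varphi-\bar y)\le0\quad\text{for all }\varphi\in\mathcal E_0\text{ with }\varphi\le_Kw.$$

*Proof* For such $\varphi$, (10) gives $\langle\mu^\gamma,\varphi-Gu^\gamma\rangle_Y\le0$. By (15) and Lemma 2.1, $u^\gamma\rightharpoonup u_0$ weakly in $\mathcal E$ and $Gu^\gamma\to Gu_0$ strongly in $\mathcal E$. Passing to the limit in Lemma 2.4 proves necessity.

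Conversely, (a) and the weak form of the state equation give $\mathfrak q(u_d-\bar u,Gh)=\int(u_d-\bar u,h)$ for $h\in U$. Thus $\bar\mu(Gh)=-DJ(\bar u)(h)$, and (b) implies the variational inequality for $(P)$. □

**Corollary 3.4** *Let $z_d\in L^2(0,T;X)$ and $u_d\in\mathcal E$. Theorem 3.2 and Corollary 3.3 apply, for every $d\ge1$, in each of the following cases.*

(a) *Setting (R) or (F), with $\Omega\subset\mathbb R^d$ bounded and open, $K=L^2_+(\Omega)$, and $A=-\operatorname{div}(a\nabla\cdot)$ with Dirichlet conditions. Here $a$ is measurable, bounded, symmetric and uniformly positive definite, and $w$ is a nonnegative constant. If $a$ is Lipschitz, $w$ may also be any function in $C^2(\mathbb R^{1+d})$ that is positive on $[0,T]\times\overline\Omega$.*

(b) *Setting (R), with $X=L^2(\mathbb T^d;\mathbb R^n)$ and $A$ a nonnegative self-adjoint second-order system with smooth coefficients and domain $H^2$. Here $K$ consists of the fields with values in a nontrivial pointed closed convex cone $K_0\subset\mathbb R^n$, and $w\in K_0$ is constant.*

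*Proof* In (a), take $N=A$. Its resolvents are positive and satisfy $(I+sA)^{-1}1\le1$, see [13]. For the second class of bounds, $\operatorname{div}(a\nabla w)\le cw$. The elliptic maximum principle then gives $(1-cs)(I+sA)^{-1}w\le w$, and (A3) follows.

In (b), take $N=-\Delta$. Its resolvents are convolutions with probability measures, so they preserve $K$ and $w$. Since $N$ is scalar, $AN-NA$ has order at most three. One integration by parts gives (A2). □

For systems with a boundary, Theorem 3.1 can be used to keep the contact away from that boundary. The next result covers, for example, rest-to-rest control of a clamped elastic body under positive componentwise bounds on the displacement.

**Theorem 3.5** *Consider setting (R) on a smooth bounded domain $\Omega\subset\mathbb R^d$ with $d\le3$. Let $A$ be a nonnegative self-adjoint second-order system in divergence form, with smooth coefficients, $V=H_0^1$ and $D(A)=H^2\cap H^1_0$. Let $K$ be defined by a cone $K_0$ as in Corollary 3.4(b), and let $w\in\operatorname{int}K_0$ be constant. If (A1) holds, then so does (14).*

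*Proof* By Theorem 3.1, $\|u'\|^2+\gamma\|\zeta'\|^2\lesssim1$. By (2), the states $y(t)$ are uniformly bounded in $H^2\cap H_0^1\subset C^{0,1/2}(\overline\Omega)$. Hence $\zeta$ vanishes outside a compact set $\Omega'\subset\Omega$ that is independent of $t$ and $\gamma$.

Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $\Omega'$, and apply (12) with $N=-\operatorname{div}(\chi^2\nabla\cdot)$. The commutator $AN-NA$ has order at most three, and its third-order coefficients contain the factor $\chi$. Therefore

$$|(Af,Ng)-(Nf,Ag)|\lesssim\big(|\chi\nabla f|+|f|\big)\|g\|_{H^2}.$$

The projection $P$ acts pointwise and is firmly nonexpansive, so $(\zeta,Ny)=(\nabla\zeta,\nabla y)\ge|\nabla\zeta|^2$. As in Step 1 above, we obtain

$$\|\chi\nabla u\|^2+\gamma\|\nabla\zeta\|^2\lesssim1.$$

Now take $\varphi=\mu$ in (11). Only the restriction of $p$ to $\Omega'$ enters, so $\|\mu\|^2\lesssim\gamma^{1/2}$. Lemma 2.1 completes the proof. □

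**Remark 3.6** The point mass in setting (F) changes the regularization but not problem $(P)$. Suppose that one dilates in $L^2(0,T;X)$ instead. The violation $P(Gu_\varepsilon-w)$ is uniformly Lipschitz in time and $O(\varepsilon)$ in $L^2$, so it is $O(\varepsilon^{2/3})$ at $T$. Under (A1)–(A3), inequality (4) then gives $\|u_\varepsilon-u_0\|=O(\varepsilon^{2/9})$. We do not know the optimal exponent for this variant.

For comparison, equations that preserve the order admit a short argument in the spirit of [12].

**Proposition 3.7** *In $(P)$, let $U=H=Y$ and $S=G=L^{-1}$, where $L$ is m-accretive with bounded inverse. Put $R_s=(I+sL)^{-1}$. Suppose that $u_d\in D(L)$, $w\in C$, $R_sC\subset C$, and $R_sw\le_C(1+c_1s)w$ for $0<s\le s_0$. Then (14) holds.*

*Proof* Let $L_s=(I-R_s)/s$. Accretivity of $L^*$ gives $\langle f,L_sf\rangle\ge s\|L_s^*f\|^2$. With the notation used above, $L^*p=\mu-\rho$, and $u$, $\rho$ and $\langle\mu,w\rangle$ are bounded. The argument of Lemma 2.2 gives

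$$\langle\mu,L_sy\rangle\ge\gamma^{-1}\langle\mu,L_s\mu\rangle-c\ge(\gamma s)^{-1}\|\mu-R_s^*\mu\|^2-c.$$

On the other hand, $L_sy=R_su$ and $u=u_d-p/\kappa$, so

$$\langle\mu,L_sy\rangle=\langle\rho,R_su\rangle+\langle p,L_su\rangle\le c-\frac s\kappa\|L_s^*p\|^2.$$

Since $R_s^*\mu=R_s^*\rho+L_s^*p$, we get $\|\mu\|^2\lesssim\gamma s+s^{-1}$. Take $s=s_0\gamma^{-1/2}$ and apply Lemma 2.1. □

This proposition covers the scalar elliptic and heat equations with the operators and constant bounds of Corollary 3.4(a).

## 4 Examples

We show that Theorem 3.2 is sharp for the classical wave operator $L=\partial_t^2-\Delta$ with Dirichlet conditions. Let $\Omega\subset\mathbb R^d$ be bounded and open, $Q=(0,T)\times\Omega$, $K=L^2_+(\Omega)$ and $w=1$. Either setting (R) or (F) may be used, with any $\beta^*$. Fix a smooth $v_\infty\ge0$ that equals one outside a compact subset of $Q$ and vanishes on a cylinder $I\times B\Subset Q$, where $B$ is a ball.

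**Lemma 4.1** *Let $y_0\in C_c(Q)$ satisfy $y_0\le1-v_\infty$ and $u_0:=Ly_0\in L^2(Q)$. Let $z_d\in L^2(Q)$ and $u_d\in\mathcal E$ have compact support in $Q$. Suppose that*

$$m=z_d-y_0+\kappa L(u_d-u_0)$$

*is a nonnegative measure carried by $\{y_0=1\}$. Then $u_0$ solves $(P)$, and*

$$\int_Q\varphi\,dm\lesssim\varepsilon^{-1/3}\|\varphi\|+\|u_\varepsilon-u_0\|\,\|L\varphi\|\quad\text{for }\varphi\in C_c^\infty(Q).\tag{18}$$

*The constant is uniform when $\|z_d\|$ and $\|u_d\|_{\mathcal E}$ stay bounded.*

*Proof* Mollifying $y_0$ shows that $u_0\in U$ and $Gu_0=y_0$. Let $u$ be feasible, and let $y_\delta$ be a space-time mollification of $Gu$. Locally in $Q$, we have $y_\delta\le1$ and $Ly_\delta\to u$ in $L^2$. Hence

$$DJ(u_0)(u)=-\lim_{\delta\to0}\int_Q y_\delta\,dm\ge-m(Q),$$

with equality for $u=u_0$. This proves optimality.

Since $w\in\operatorname{int}C_\varepsilon$, problem $(P_\varepsilon)$ has a KKT multiplier $\mu_\varepsilon\in C_\varepsilon^*$. The definition of $C_\varepsilon$, complementarity and convexity give

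$$\varepsilon\|\mu_\varepsilon\|_Y\,\beta^*(1-y_0)\le\langle\mu_\varepsilon,1-y_0\rangle_Y=DJ(u_\varepsilon)(u_0-u_\varepsilon)\le J(u_0)-J(u_\varepsilon)\le\beta_\varepsilon.$$

As $\beta^*(1-y_0)\ge\beta^*(v_\infty)>0$, Theorem 3.2 yields $\|\mu_\varepsilon\|_Y\lesssim\varepsilon^{-1/3}$. Finally, $L\varphi\in U$, and

$$\int_Q\varphi\,dm=\langle\mu_\varepsilon,\varphi\rangle_Y+\big(DJ(u_\varepsilon)-DJ(u_0)\big)(L\varphi).$$

This proves (18). □

**Example 4.2** Let $d\ge3$, and let $\eta(\varepsilon)>0$ tend to zero with $\varepsilon$. We construct data satisfying (A1)–(A3) for which

$$\limsup_{\varepsilon\to0}\frac{\|u_\varepsilon-u_0\|}{\eta(\varepsilon)\,\varepsilon^{1/3}}=\infty.\tag{19}$$

Let $x_0$ be the center of $B$, and let the radii $r_j\le1$ be smaller than half its radius. Put

$$g=\sum_{j\ge1}2^{-j}r_j^{-(d+2)/2}\mathbf 1_{B(x_0,r_j)},$$

and let $\Psi$ be the Newtonian potential with $-\Delta\Psi=g$. By scaling, $\nabla\Psi$ is bounded in $L^2(\mathbb R^d)$ and $\Psi$ is bounded in $L^{2d/(d-2)}(\mathbb R^d)$, independently of the radii.

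Choose a nonzero $0\le\chi\in C_c^\infty(I)$, and $\psi\in C_c^\infty(B)$ equal to one on the concentric ball of half the radius. Then $p=\chi\psi\Psi$ is bounded in $\mathcal E$, and $Lp=\chi g+F$ with $F$ bounded in $L^2(Q)$. Lemma 4.1 applies, with $m=\chi g$, to

$$y_0=1-v_\infty,\qquad u_d=Ly_0+p/\kappa,\qquad z_d=y_0-F.$$

In (18), take $\varphi=\chi(t)\phi((x-x_0)/r_j)$, where $\phi\ge0$ is a fixed nonzero bump function in the unit ball. Then

$$\int_Q\varphi\,dm\gtrsim2^{-j}r_j^{d/2-1},\qquad\|\varphi\|\lesssim r_j^{d/2},\qquad\|L\varphi\|\lesssim r_j^{d/2-2}.$$

Thus there is $b>0$, independent of $j$ and of the radii, such that

$$2^{-j}b\le\varepsilon^{-1/3}r_j+\|u_\varepsilon-u_0\|/r_j.$$

For $\varepsilon_j=(2^{j+1}r_j/b)^3$, this gives $\|u_{\varepsilon_j}-u_0\|\ge4^{-j-1}b^2\varepsilon_j^{1/3}$. Choose $r_j$ so small that $\varepsilon_j\le2^{-j}$ and $\eta(\varepsilon_j)\le8^{-j}$. Then (19) follows.

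**Example 4.3** The exponent $1/3$ is not caused by roughness of $u_d$. For every $d\ge2$, we construct a continuous $z_d$ such that, with $u_d=0$,

$$\|u_{\varepsilon_j}-u_0\|\ge\varepsilon_j^{1/3}|\log\varepsilon_j|^{-3}\quad\text{for a sequence }\varepsilon_j\to0.\tag{20}$$

Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. For $0<r<1/4$, let $V_r$ be the radial function on $\mathbb R^2$ that vanishes for $|x'|\le r$ and solves

$$\Delta V_r=\frac{\log^+(|x'|/r)}{|\log r|}.$$

Then $V_r\ge0$, and $\Delta^2V_r$ is the uniform measure of mass $2\pi/|\log r|$ on the circle $|x'|=r$. The functions $V_r$ and $\Delta V_r$ are continuous and locally bounded, uniformly in $r$. On compact sets away from the origin, all derivatives of $V_r$ are bounded uniformly for small $r$.

Choose disjoint boxes in $I\times B$. In the $j$th box, take nonzero nonnegative smooth cutoffs $\chi_j(t,x'')$ and $\psi_j(x')$, with $\psi_j=1$ near a point $x_j'$. Set

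$$W_j=a_j\,\chi_j\psi_j\,V_{r_j}(x'-x_j').$$

For small $r_j$, expanding $L^2=((\partial_t^2-\Delta_{x''})-\Delta_{x'})^2$ gives $L^2W_j=m_j+F_j$. Here

$$m_j=a_j\,\chi_j\,(\Delta^2V_{r_j})(x'-x_j')$$

is a nonnegative measure carried by $\{W_j=0\}$, and $F_j$ is continuous. Fix $a_j>0$ so that the supremum norms of $W_j$, $LW_j$ and $F_j$, and the mass of $m_j$, are at most $2^{-j}$ for all sufficiently small $r_j$. Lemma 4.1 then applies, with $m=\kappa\sum_jm_j$, to

$$y_0=1-v_\infty-\sum_jW_j,\qquad u_d=0,\qquad z_d=y_0-\kappa\Big(L^2v_\infty+\sum_jF_j\Big).$$

The target is continuous and is bounded independently of the radii.

Put $\ell_j=|\log r_j|$. In (18), take $\varphi=\chi_j\,\phi((x'-x_j')/r_j)$, where $0\le\phi\in C_c^\infty(\mathbb R^2)$ equals one on the closed unit disc. We obtain

$$b_j/\ell_j\le\varepsilon^{-1/3}r_j+\|u_\varepsilon-u_0\|/r_j,$$

with $b_j>0$ independent of the radii. Set $\varepsilon_j=(r_j\ell_j^{5/4})^3$. Choose $r_j$ so small that $b_j\ell_j^{1/4}\ge2$ and $\varepsilon_j\le r_j\le2^{-j-2}$. Then

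$$\|u_{\varepsilon_j}-u_0\|\ge r_j\ell_j^{-5/4}=\varepsilon_j^{1/3}\ell_j^{-5/2},$$

which proves (20).

In this example $\beta_\varepsilon=O(\varepsilon^{2/3})$. Hence the improved estimate $\|u_\varepsilon-u_0\|=O(\beta_\varepsilon)$ studied in [2,3] fails, and so does every estimate $O(\beta_\varepsilon^\sigma)$ with $\sigma>1/2$.

## 5 Conclusions

Under (A1)–(A3), the optimal exponent of conical regularization for state-constrained wave equations is $1/3$ in settings (R) and (F). It does not deteriorate with the dimension or, for scalar waves with a constant bound, with the roughness of the domain or the coefficients. The same argument yields the Moreau–Yosida rate $\gamma^{-1/4}$ and a KKT system in the energy space without a constraint qualification.

The proofs use distributed control and time-independent coefficients. They do not cover boundary control, locally supported control or additional control constraints. We also leave open the optimal exponent for the one-dimensional string and for the variant in Remark 3.6.
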